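# How Public Must a Public Client Be? Minimax Limits of Projected Averaging with Heterogeneous Local Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projected federated averaging learns a subspace from "public" clients with large privacy budgets and uses it to denoise the updates of "private" clients. We determine how much any method can gain from such a subspace in one aggregation task. Each client holds one update, drawn from a well-conditioned distribution on an unknown $k$-dimensional subspace of $\mathbb R^d$. The server estimates the mean in $R$ rounds. Both $R$ and $k\ge R+7$ are fixed, and public clients speak only in the first round.

Give a budget $\epsilon$ the *worth* $\epsilon^2$ if $\epsilon\le1$ and $e^{2\epsilon/(k-1)}$ otherwise, and let $\Phi_r$ be the total worth in round $r$. For negligible $\delta$, we prove that every protocol pays $\prod_r\min\{1,d/\Phi_r\}$ in squared error, up to a logarithmic factor, on top of the known-subspace rate. For at most $e^d$ clients we give matching protocols. The bounds agree up to constants when all clients are private. They agree up to logarithmic factors when the largest budget is logarithmic and is shared by at least $d$ times polylogarithmically many clients.

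## 1 INTRODUCTION

Clients in federated learning rarely agree on how much privacy they need. Liu, Lou, Xiong, Liu and Meng [1] turn this disagreement into an advantage. Their algorithm PFA extracts a subspace from the lightly perturbed updates of public clients and projects the other updates onto it. Their variant PFA+ begins with a warm-up round and then reuses each round's subspace in the next.

The subspace here is itself learned under privacy constraints. The convergence theorem in [1] bounds only the projected gradient, so it does not measure what an inaccurate subspace discards. This leaves a question open: *how large must the public budgets be, and how many rounds are needed, before projection removes the ambient dimension from the error?*

We study this question for the aggregation step, with one update per client. Let $B$ be the sum of the squared budgets, each capped at one. Weighted averaging has squared error of order $d/B$, and projection onto a known subspace of fixed dimension gives $1/B$. We locate the optimal error between these values.

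**Contributions.** The rank $k\ge R+7$ and the number of rounds $R$ are fixed, and public clients speak only in the warm-up round.

1. We prove a lower bound for arbitrary protocols and arbitrary heterogeneous budgets of this form (Theorem 1). A private round divides the subspace term of the error by at most a constant times its budget over $d$, or by a constant if that is larger. This holds even when private clients reuse their data.
2. We match the bound up to constants when all clients are private, using one uplink bit per client (Theorem 2). With budgets split evenly and $B\ge d$, the optimal error is $\Theta(1/B+(d/B)^R)$.
3. We show that the exponent in the public worth $e^{2\epsilon/(k-1)}$ is exact. A matching warm-up protocol exists once $d$ times polylogarithmically many clients have such a budget (Theorem 3).

**Organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the bounds and methods, Section 5 evaluates them on concrete budgets, and Section 6 concludes. The appendices contain the proofs.

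## 2 RELATED WORK

### 2.1 Interaction in Private Learning

Without low-rank structure, the locally private rate for $M$ clients is $d/(M\epsilon^2)$ for $\epsilon\le1$ [2], and interaction does not improve it [3]. Joseph, Mao and Roth [4] separate every two consecutive numbers of rounds using pointer chasing. Acharya et al. [5] separate interactive from noninteractive protocols for sparse means. These are the closest lower bounds we know of. Neither gives an estimation rate as a function of the number of rounds.

### 2.2 Heterogeneous Differential Privacy

Minimax rates under client-specific budgets are known for nonparametric regression [6] and for noninteractive estimation of loading spaces in noisy factor models [7]. Those rates depend polynomially on the budgets. Cyffers and Ziani [8] show that personalized budgets give only modest gains for affine mean estimators. In our problem a budget's contribution is exponential.

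### 2.3 Gradient Projection

Zhou, Wu and Banerjee [9] learn the projection from unprotected data. A trusted curator can recover an exact subspace from a dimension-free number of samples [10], although an unknown covariance is costly at smaller sample sizes [11]. We assume neither unprotected data nor a curator.

Our protocols combine known ideas: hemisphere randomizers [2], recursive preconditioning [12], noninteractive decoding across scales [13], and modulo quantization with side information [14]. The lower bound uses the classical smoothing effect of Radon transforms [15] and a telescoping quadrature in the spirit of Smolyak [16]. Its new steps are the information bound for a public client (Lemma 2) and the reduction of an adaptive round to hyperplane sections (Lemmas 3–5).

## 3 PRELIMINARIES

Constants $c,C>0$ depend only on $k$ and $R$ and may change between lines. Logarithms are natural. Unmarked matrix norms are operator norms.

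### 3.1 Aggregation with Heterogeneous Privacy

**Definition 1 (Low-rank aggregation).** Let $\mathcal P$ be the set of distributions on the unit ball of $\mathbb R^d$ whose second moment matrix $\Sigma$ has rank $k$ and nonzero eigenvalues at least $1/(4k)$. Clients $m\in[M]$ hold independent $X_m\sim P$. The *risk* of an estimate $\hat\mu$ of $\mu=\mathbb EX_m$ is $\sup_{P\in\mathcal P}\mathbb E\|\hat\mu-\mu\|^2$.

For the loss $\frac12\|x-X\|^2$, the risk is the expected squared norm of the full population gradient at $\hat\mu$.

**Definition 2 (Protocol).** Fix budgets $\epsilon_{m,r}\ge0$. In round $r\in[R]$, the clients simultaneously send randomized messages from arbitrary finite alphabets. Client $m$'s message may depend on $X_m$, on all earlier messages, and on a shared random seed. For every history and seed, it is $(\epsilon_{m,r},\delta)$-differentially private in $X_m$.

Let $\epsilon_m=\sum_r\epsilon_{m,r}$. A client is *private* if $\epsilon_m\le1$ and *public* otherwise. Public clients have $\epsilon_{m,r}=0$ for $r\ge2$.

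By composition, such a protocol satisfies the heterogeneous privacy of [1, Definition 3] with parameters $(\epsilon_m,R\delta)$ and one record per client.

### 3.2 Standard Tools

Write $\operatorname{mmse}(T\mid S)=\mathbb E\|T-\mathbb E[T\mid S]\|^2$.

**PROPERTY 1 (MUTUAL INFORMATION).** The following hold, also under conditioning.

(a) If $Y$ has law $q_A$ given $A$, and $A'$ is an independent copy of $A$, then $I(A;Y)\le\mathbb E\,\mathrm{KL}(q_A\|q_{A'})$.

(b) If $a_1,\dots,a_k$ are independent, then $I(a;Y)\le\sum_iI(a_i;Y\mid a_{-i})$.

(c) If the $Y_i$ are independent given $A$, then $I(A;(Y_i)_i)\le\sum_iI(A;Y_i)$.

**PROPERTY 2 (GAUSSIAN CHANNEL [17]).** If $T$ is a bounded random vector and $\xi$ is standard Gaussian and independent of $(T,S)$, then
$$\tfrac12\operatorname{mmse}(T\mid S,T+\xi)\le I(T;T+\xi\mid S)\le\tfrac12\operatorname{mmse}(T\mid S).$$
Indeed, the middle term equals $\frac12\int_0^1\operatorname{mmse}(T\mid S,\sqrt s\,T+\xi)\,ds$, and the integrand is nonincreasing.

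**PROPERTY 3 (TRACE INEQUALITY).** Let $S'\subset S^{k-1}$ be a great subsphere of codimension two. Every spherical harmonic $p$ of degree $\ell$ satisfies $\|p\|_{L^2(S')}\le C(1+\ell)^{5/4}\|p\|_{L^2(S^{k-1})}$. This is the Sobolev trace theorem $H^s(S^{k-1})\to L^2(S')$, valid for $s>1$, at $s=5/4$.

## 4 LOWER BOUND AND PROPOSED METHODS

### 4.1 The Worth of a Budget

**Definition 3 (Worth).** Let $\phi(\epsilon)=\epsilon^2$ for $\epsilon\le1$ and $\phi(\epsilon)=e^{2\epsilon/(k-1)}$ for $\epsilon>1$. Set
$$\Phi_r=\sum_m\phi(\epsilon_{m,r}),\qquad B_r=\sum_m\min\{1,\epsilon_{m,r}^2\},\qquad B=\sum_rB_r.$$
Let $\Phi_1^{(n)}$ be $\Phi_1$ without the $n$ public clients of largest budget, or without all public clients if there are fewer. Let $L=\log(dM)+\max_m\epsilon_m$.

Note that $B\le M$, and that $\Phi_r=B_r$ in rounds without public clients.

**THEOREM 1 (LOWER BOUND).** *Let $k\ge R+7$ and $d\ge2k$. Every protocol in Definition 2 has risk at least*
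$$c\Big[\min\{1,1/B\}+L^{-3/2}\prod_{r=1}^R\min\{1,d/\Phi_r\}\Big]-8MR\delta .$$
*If all clients are private, the factor $L^{-3/2}$ can be omitted. If $R=1$, then $\Phi_1$ can be replaced by $\Phi_1^{(n_-)}$, where $n_-=\lfloor d/(16L)\rfloor$.*

The proof is in Appendix A.

*Remark 1.* The main difficulty is to obtain a factor $d$ in every round. A protocol can spend a round on a few directions and learn them much better than the rest. We must show that this knowledge cannot be spread to many directions later. We write a round's query as a sum of integrals over hyperplanes. Each integral barely changes when its hyperplane is tilted, and each tilted integral ignores one of $k$ independent parts of the unknown subspace. Such a quantity carries little more information than has already leaked.

### 4.2 Delayed Projection with One Bit per Client

The basic step estimates $\mathbb EZ(X)$ for a matrix statistic with $\|Z\|_F\le1$. A client with budget $\epsilon$ in the current round sets $\tau_m=\tanh(\min\{1,\epsilon\}/2)$ and takes a standard Gaussian matrix $G_m$ from the seed. It sends a sign $s_m$ with mean $\tau_m\|Z(X_m)\|_F\operatorname{sign}\langle G_m,Z(X_m)\rangle$. The server computes
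$$\hat Z=\sqrt{\pi/2}\;\frac{\sum_m\tau_ms_mG_m}{\sum_m\tau_m^2}.\tag{1}$$

**Algorithm 1.** Split the clients into groups $0,\dots,R$. Start with $\hat\Pi=0$ and $\theta=1$.

1. In each round $r$ with $B_r\ge Cd$, group $r$ applies (1) to $Z(x)=2^{-1/2}(\hat\Pi+\theta^{-1}(I-\hat\Pi))xx^\top$, clipped to Frobenius norm one.
2. The server forms $\hat\Sigma=\sqrt2(\hat\Pi+\theta(I-\hat\Pi))\hat Z$. It replaces $\hat\Pi$ by the projector onto the top $k$ left singular vectors of $\hat\Sigma$, and multiplies $\theta$ by $C\sqrt{d/B_r}$.
3. In the round with the largest $B_r$, group 0 applies (1) to $Z(x)=x$, giving $\hat\mu_0$.
4. The output is $\hat\Pi\hat\mu_0$, clipped to the unit ball.

**THEOREM 2.** *Let $M\le e^d$. With a suitable split, Algorithm 1 meets the budgets with $\delta=0$, uses at most one bit per client, and has risk at most*
$$C\Big[\min\{1,1/B\}+\prod_{r=1}^R\min\{1,d/B_r\}\Big].$$

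### 4.3 A Warm-Up Round for Public Clients

A budget $\epsilon$ lets a client name one of about $e^\epsilon$ cells. This locates the direction of its update *within the unknown subspace* to precision $h\approx e^{-\epsilon/(k-1)}$. A constant number of further bits then carry information about the subspace at scale $h$. Lemma 6 implements this without any prior knowledge of the subspace.

**THEOREM 3.** *Let $M\le e^d$ and $n_+=\lceil CdL^4\rceil$, with $C$ large enough. There is a protocol with $\delta=0$ and risk at most*
$$C\Big[\min\{1,1/B\}+L^5\min\{1,d/\Phi_1^{(n_+)}\}\prod_{r=2}^R\min\{1,d/\Phi_r\}\Big].$$

Theorems 2 and 3 are proved in Appendix B.

*Remark 2.* If $2n_+$ public clients share the largest budget, then $\Phi_1^{(n_+)}\ge\Phi_1/2$, so Theorems 1 and 3 agree up to powers of $L$. For $R=1$, they agree for every budget profile, up to powers of $L$ in the risk and in the number of deleted clients.

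## 5 EVALUATION

We evaluate the bounds analytically, for fixed $k\ge R+7$, $\delta=0$ and $d\to\infty$. Take $d^{1+\alpha}$ private clients, with $\alpha>0$, each spending $1/R$ per round.

**The effect of rounds.** Without public clients, the optimal risk is $\Theta(d^{-1-\alpha}+d^{-R\alpha})$. The known-subspace rate is attainable if and only if $R\ge1+1/\alpha$.

**The effect of public budgets.** Add $d^{1+o(1)}$ public clients, at least $2n_+$ of them, each with budget $\epsilon=\gamma\frac{k-1}2\log d$ for a fixed $\gamma>0$. The optimal risk becomes
$$d^{-\min\{1+\alpha,\ \max(\alpha,\gamma)+(R-1)\alpha\}+o(1)}.$$
These clients leave the exponent unchanged if $\gamma\le\alpha$. One round attains the known-subspace exponent exactly when $\gamma\ge1+\alpha$. Their share of both $\sum_m\epsilon_m$ and $\sum_m\epsilon_m^2$ tends to zero, so neither sum detects this transition.

**The effect of the schedule.** Liu et al. compare spreading a budget over all rounds with exhausting it early. If the private clients above spend everything in round 1 and there are no public clients, the optimal risk is $\Theta(d^{-\alpha})$. No method then improves on weighted averaging by more than a constant.

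## 6 CONCLUSION

In this model, the error from learning the projection is a product over rounds, and a public budget enters it exponentially. Three cases remain open: public clients who speak in later rounds, ranks below $R+7$, and the dependence of the constants on $k$ and $R$. The lower bound does not cover silos with many independent records, which can find an exact subspace locally.

## REFERENCES

[1] J. Liu, J. Lou, L. Xiong, J. Liu, X. Meng. Projected federated averaging with heterogeneous differential privacy. PVLDB 15(4), 2022.

[2] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.

[3] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

[4] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA, 2020.

[5] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. The role of interactivity in structured estimation. COLT, 2022.

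[6] T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint, 2024.

[7] Z. Cen, F. Wang, H. Cho. Federated estimation of loading spaces in tensor factor models under differential privacy. arXiv:2611.01903.

[8] E. Cyffers, J. Ziani. Limits of personalizing differential privacy budgets. arXiv:2605.13503.

[9] Y. Zhou, S. Wu, A. Banerjee. Bypassing the ambient dimension: Private SGD with gradient subspace identification. ICLR, 2021.

[10] V. Singhal, T. Steinke. Privately learning subspaces. NeurIPS, 2021.

[11] R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.

[12] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT, 2019.

[13] M. Joseph, J. Kulkarni, J. Mao, S. Wu. Locally private Gaussian estimation. NeurIPS, 2019.

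[14] P. Mayekar, A. T. Suresh, H. Tyagi. Wyner-Ziv estimators: Efficient distributed mean estimation with side-information. AISTATS, 2021.

[15] R. Strichartz. $L^p$ estimates for Radon transforms in Euclidean and non-Euclidean spaces. Duke Math. J., 1981.

[16] S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. Dokl. Akad. Nauk SSSR, 1963.

[17] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

[18] M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. PODS, 2018.

## A PROOF OF THE LOWER BOUND

### A.1 Notation

Let $D=d-k\ge d/2$, and let $\sigma$ be the uniform distribution on $S^{k-1}$. Let $A$ be a $D\times k$ standard Gaussian matrix. Put
$$x(z,u)=\Big(\frac z2,\ \frac{u}{4\sqrt{kD}}\Big).$$
Let $P_A$ be the law of $x(z,Az)$, where $z$ has density $1+z_1$ with respect to $\sigma$. Then $\mathbb Ez=e_1/k$ and $\mathbb Ezz^\top=I/k$. So $P_A$ has mean $x(e_1,Ae_1)/k$, and $P_A\in\mathcal P$ whenever $\|A\|_F^2\le4kD$. This event has probability at least $3/4$.

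For a $k\times k$ matrix $0\prec\Gamma\preceq I$, let $A_\Gamma$ be a Gaussian *hint*: the rows of $A-A_\Gamma$ are independent $N(0,\Gamma)$ vectors, independent of $A_\Gamma$. Hints are generated from $A$ with fresh randomness and are never shown to the protocol. Write $A_v$ for $A_{vI}$.

If $\Gamma\preceq\Gamma'$, then $A_{\Gamma'}$ can be generated from $A_\Gamma$. Let $U,V$ be independent of the hints given $A$, with $I(A;U\mid V)$ finite. Since $I(A;U\mid V,A_\Gamma)=I(A;U\mid V)-I(A_\Gamma;U\mid V)$, data processing gives
$$I(A;U\mid V,A_\Gamma)\le I(A;U\mid V,A_{\Gamma'}).\tag{2}$$

Let $W_r$ be the transcript after $r$ rounds. Its *leakage at scale* $v\in(0,1]$ is
$$K_r(v)=I(A;W_r\mid A_v).$$
In particular $K_0=0$. Finally, put $\eta_j=2^{-j(R+1/2)}$.

### A.2 Reductions

We bound Bayes risks under fixed priors, so we may fix the seed. We may also assume $\|\hat\mu\|\le1$.

Next we remove $\delta$ by a standard argument (compare [18]). For a randomizer $Q$ with budget $\epsilon$, let $Q_0=Q(\cdot\mid0)$. Clip $Q(\cdot\mid x)$ pointwise to lie between $e^{-\epsilon}Q_0$ and $e^\epsilon Q_0$. This removes mass at most $\delta$ and adds mass at most $\delta$. Restore total mass one by mixing with the upper or lower envelope.

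The result is within total variation $2\delta$ of $Q(\cdot\mid x)$. Doing this for every message changes the risk by at most $8MR\delta$. Hence we assume
$$b_y(x):=Q(y\mid x)/Q_0(y)\in[e^{-\epsilon},e^\epsilon],$$
and we set $b_y(x)=1$ outside the unit ball. Messages with budget zero are now independent of the data, given the history.

### A.3 Main Proof for Theorem 1

Let $\beta_r=CB_r$ for $r\ge2$, and let
$$\beta_1=C\sum_{m\text{ private}}\epsilon_{m,1}^2+C\sum_{m\text{ public}}\epsilon_m^{3/2}\phi(\epsilon_m)\le CL^{3/2}\Phi_1.$$
Apply Lemma 2 to each public client, and Lemma 5 with all $w_j=1$ to the private clients. Property 1(c) then gives $K_1(v)\le\beta_1v$.

For $\kappa>0$, put $v_r(\kappa)=\prod_{s\le r}\min\{1,\kappa/\beta_s\}$. We claim that there are constants $C_r$ such that
$$K_r(v)\le C_r\kappa\quad\text{for all }\kappa>0\text{ and }v\le v_r(\kappa).\tag{3}$$
The case $r=1$ was just shown. Assume (3) for some $r<R$, and let $v\le v_{r+1}(\kappa)$. Choose
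$$w_j=v_r(\kappa\eta_j^{1/R})\ge\eta_j^{r/R}v_r(\kappa).$$
Then $K_r(w_j)\le C_r\kappa\eta_j^{1/R}$. Also
$$\beta_{r+1}\eta_jv/w_j\le\kappa\eta_j^{1-r/R}\le\kappa\eta_j^{1/R}.$$
The chain rule and Lemma 5 give
$$K_{r+1}(v)\le C_r\kappa+C(C_r+1)\kappa\sum_{j\ge0}2^j\eta_j^{1/R}.$$
The series equals $\sum_j2^{-j/(2R)}<\infty$, which proves (3).

Take $\kappa=D/(4C_R)$ and $v=v_R(\kappa)$. Then
$$K_R(v)\le D/4,\qquad v\ge c\prod_r\min\{1,d/\beta_r\}.$$
Given $A_v$, the vector $Ae_1$ is Gaussian with covariance $vI_D$. Multiplying volume by maximal density shows that any ball of squared radius $e^{-3}vD$ contains it with probability at most $e^{-D}$. By Fano's inequality, an estimate based on $W_R$ comes this close to $Ae_1$ with probability at most
$$(K_R(v)+\log2)/D\le1/2.$$
The last $D$ coordinates of $\hat\mu$, rescaled, are such an estimate. So with probability at least $1/4$, both $P_A\in\mathcal P$ and $\|\hat\mu-\mu\|^2\ge v/(16e^3k^3)$ hold. This proves the product term, with no factor of $L$ when all clients are private.

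For $R=1$, the $n_-$ deleted clients leak at most $n_-L\le D/8$ in total, by Lemma 2. Define $\beta_1$ without them and take $v=\min\{1,D/(8\beta_1)\}$. The same conclusion follows.

For the term $\min\{1,1/B\}$, take $A=0$ and give $z$ the densities $1\pm tz_1$, with $t\le1/2$. Both laws lie in $\mathcal P$. Their means are $t/k$ apart, their total variation distance is at most $t$, and their divergence is at most $Ct^2$. Each public message contributes at most $Ct^2$ to the divergence between the transcripts. Each private message contributes at most $Ct^2\epsilon_{m,r}^2$, by (4) below. The total is at most $Ct^2B$. Le Cam's two-point method with $t^2=c\min\{1,1/B\}$ completes the proof. ∎

### A.4 Lemmas

**LEMMA 1 (PRIVATE CLIENTS).** *Fix a round $r$ and a history $W$. There is a Borel function $f_W$ with values in a Euclidean space and $\|f_W\|^2\le CB_r$ that has the following property. Put $\Psi_W(a)=\int f_W(z,az)\,d\sigma(z)$. The law $q_{a,W}$ of the round's private messages, given $A=a$ and $W$, satisfies*
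$$\mathrm{KL}(q_{a,W}\|q_{a',W})\le\|\Psi_W(a)-\Psi_W(a')\|^2.$$

PROOF. Let the data have any law $P$. The likelihood of $W$ factorizes over clients, so the $X_m$ remain independent given $W$. A private client's conditional law is proportional to $\lambda\,dP$, where $\lambda\in[e^{-1},e]$ is the product of its earlier likelihood ratios.

Its next message therefore has law $Q_0(y)(1+n_y/l)$, where
$$n_y=\int\lambda(b_y-1)\,dP,\qquad l=\int\lambda\,dP.$$
Put $\tau=e^{\epsilon_{m,r}}-1\le2\epsilon_{m,r}$. Then $|n_y/l|\le\tau$ and $1+n_y/l\ge e^{-1}$. Let primes refer to a second law $P'$. Since $\mathrm{KL}\le\chi^2$, the divergence between the two message laws is at most
$$e\sum_yQ_0(y)\Big(\frac{n_y}l-\frac{n_y'}{l'}\Big)^2\le2e^3\Big[\sum_yQ_0(y)(n_y-n_y')^2+\tau^2(l-l')^2\Big].\tag{4}$$
For each private client, form the vector with coordinates $\sqrt{Q_0(y)}\,\lambda(b_y-1)$ and $\tau\lambda$, evaluated at $x(z,u)$. Concatenate these vectors and multiply by $\sqrt{2e^3}(1+z_1)$. The result is $f_W(z,u)$. ∎

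**LEMMA 2 (PUBLIC CLIENTS).** *A first-round message $Y$ with budget $\epsilon>1$ satisfies*
$$I(A;Y\mid A_v)\le\min\{\epsilon,\ Cv\,\epsilon^{3/2}e^{2\epsilon/(k-1)}\}.$$

PROOF. Given $A=a$, the message has law $Q_0(y)G_y(a)$, where
$$G_y(a)=\int g_{y,z}(az)\,d\sigma(z),\qquad g_{y,z}(u)=(1+z_1)\,b_y(x(z,u)).$$
We have $|\log G_y|\le\epsilon$, which gives the bound $\epsilon$. We may therefore assume $v\le1/2$.

Let $U_t$ be the Ornstein–Uhlenbeck semigroup, which multiplies Hermite degree $n$ by $e^{-nt}$. Two conditionally independent copies of $A$ given $A_v$ have correlation $1-v=e^{-\tau}$, with $\tau\le2v$. Property 1(a) gives
$$I(A;Y\mid A_v)\le\sum_yQ_0(y)\,\langle(I-U_\tau)G_y,\log G_y\rangle,\tag{5}$$
with inner products in Gaussian $L^2$. Set $t=e^{-2\epsilon/(k-1)}$ and split the first occurrence of $G_y$ using
$$I=(I-U_t)^k+\sum_{i=1}^k(-1)^{i+1}\binom kiU_{it}.$$

*The first term.* Let a superscript $(n)$ denote the part of Hermite degree $n$. The vectors $Az$ and $Az'$ are standard Gaussian with correlation $\langle z,z'\rangle$. Hence
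$$\|G_y^{(n)}\|^2=\iint\langle z,z'\rangle^n\langle g_{y,z}^{(n)},g_{y,z'}^{(n)}\rangle\,d\sigma\,d\sigma\le m_n\int\|g_{y,z}^{(n)}\|^2d\sigma,$$
where, for $n\ge1$,
$$m_n=\int|z_1|^nd\sigma=\frac{\Gamma(k/2)\,\Gamma((n+1)/2)}{\sqrt\pi\,\Gamma((n+k)/2)}\le Cn^{-(k-1)/2}.$$
Also $\sum_yQ_0(y)g_{y,z}^2\le4e^\epsilon$ pointwise, because $\sum_yQ_0(y)b_y=1$. By Cauchy–Schwarz, the first term contributes at most
$$C\epsilon e^{\epsilon/2}\sup_{n\ge1}\ n\tau\min\{1,nt\}^kn^{-(k-1)/4}\le C\epsilon e^{\epsilon/2}\tau\,t^{(k-1)/4-1}=C\epsilon\tau/t.$$
Here we used that, for $k\ge5$, the expression is maximized at $n=1/t$.

*The remaining terms.* For bounded $h$ and standard Gaussian $\xi$,
$$\nabla U_{s/2}h(a)=(e^s-1)^{-1/2}\,\mathbb E\big[\xi\,h(e^{-s/2}a+\sqrt{1-e^{-s}}\,\xi)\big].$$
Thus the Euclidean norm of $\nabla U_{s/2}\log G_y$ is at most $\epsilon/\sqrt s$.

Tilting $\xi$ by $G_y$ gives a law with density at most $e^{2\epsilon}$. A law at divergence $K$ from the standard Gaussian has mean of norm at most $\sqrt{2K}$. So the Euclidean norm of $\nabla U_{s/2}G_y$ is at most $2\sqrt{\epsilon/s}\;U_{s/2}G_y$. It follows that
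$$|\langle(I-U_\tau)U_{it}G_y,\log G_y\rangle|=\Big|\int_{it}^{it+\tau}\mathbb E\langle\nabla U_{s/2}G_y,\nabla U_{s/2}\log G_y\rangle\,ds\Big|\le\frac{2\epsilon^{3/2}\tau}t\,\mathbb EG_y.$$
Since $\sum_yQ_0(y)G_y=1$, the right side of (5) is at most $C\epsilon^{3/2}v/t$. ∎

We now prepare for the adaptive rounds. Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$. For a finite signed measure $\nu$ on $S^{k-1}$, let $\nu_\ell\in\mathcal H_\ell$ represent integration against $\nu$ on that space. Define
$$\Lambda(\nu)=\sup_{\ell\ge0}\,(1+\ell)^2\|\nu_\ell\|^2/\dim\mathcal H_\ell.$$
Write $F[\nu]=\int F\,d\nu$, and let $g$ be Haar distributed on $SO(k)$. Schur orthogonality gives
$$\mathbb E_g\|F[g\nu]\|^2=\sum_\ell\|F_\ell\|^2\|\nu_\ell\|^2/\dim\mathcal H_\ell.$$
The identity extends from polynomials to bounded Borel $F$, since both sides are continuous in $F\in L^2(\sigma)$.

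A rotation $h$ by angle $\theta$ in one plane acts on $\mathcal H_\ell$ with eigenvalues $e^{in\theta}$, $|n|\le\ell$. So $\|h\nu_\ell-\nu_\ell\|\le\ell\theta\|\nu_\ell\|$. If $\|F\|^2\le\beta$ pointwise, we obtain
$$\mathbb E_g\|F[g\nu]\|^2\le\beta\Lambda(\nu),\qquad\mathbb E_g\|F[gh\nu]-F[g\nu]\|^2\le\theta^2\beta\Lambda(\nu).\tag{6}$$

**LEMMA 3 (HYPERPLANE QUADRATURE).** *There are families $\mathcal N_j$, $j\ge0$, of signed measures, each supported in a linear hyperplane, and weights $c_\nu\ge0$, such that*
$$|\mathcal N_j|\le4\cdot2^j,\qquad\sum_{\nu\in\mathcal N_j}c_\nu\le3,\qquad\Lambda(\nu)\le C\eta_j\ \text{ for }\nu\in\mathcal N_j.$$
*Moreover, $\Lambda\big(\sigma-\sum_{j<J}\sum_{\nu\in\mathcal N_j}c_\nu\nu\big)\to0$ as $J\to\infty$.*

PROOF. For $z\sim\sigma$, let $\omega$ be the law of
$$\Big(\sqrt{z_1^2+z_2^2},\,0,\,\sqrt{z_3^2+z_4^2},\,0,\,z_5,\dots,z_k\Big).$$
On the subsphere $\{z_2=z_4=0\}$, it has a bounded density, proportional to $(z_1)_+(z_3)_+$. Property 3 gives $\|\omega_\ell\|\le C(1+\ell)^{5/4}$. Since $\dim\mathcal H_\ell\ge c(1+\ell)^{k-2}$ and $k\ge R+7$,
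$$(1+\ell)^2\|\omega_\ell\|^2/\dim\mathcal H_\ell\le C(1+\ell)^{13/2-k}\le C(1+\ell)^{-R-1/2}.\tag{7}$$

Let $\omega^{a,b}$ be the average of $\omega$ over $2^a$ equally spaced rotations of the $(z_1,z_2)$-plane and $2^b$ equally spaced rotations of the $(z_3,z_4)$-plane. On polynomials of degree below $2^j$, averaging over at least $2^j$ equally spaced angles equals averaging over the circle. Averaging $\omega$ over both circles gives $\sigma$. Now telescope:
$$\omega^{J,J}=\omega+\sum_{j<J}\big[(\omega^{j,j+1}-\omega^{j,j})+(\omega^{j+1,j+1}-\omega^{j,j+1})\big].$$
The first difference is an average of $2^j$ rotated copies of $\omega^{0,j+1}-\omega^{0,j}$, which is supported in $\{z_2=0\}$. The second is an average of $2^{j+1}$ rotated copies of $\omega^{j+1,0}-\omega^{j,0}$, which is supported in $\{z_4=0\}$.

Let $\mathcal N_j$ consist of these copies with their averaging weights, and add $\omega$ to $\mathcal N_0$ with weight one. Each copy $\nu$ has $\nu_\ell=0$ for $\ell<2^j$ and $\|\nu_\ell\|\le2\|\omega_\ell\|$ otherwise. So (7) gives $\Lambda(\nu)\le C\eta_j$. The same reasoning gives $\Lambda(\sigma-\omega^{J,J})\le C\eta_J$. ∎

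For the next two lemmas, fix $r$. Write $W=W_{r-1}$, $K=K_{r-1}$ and $F(z)=f_W(z,Az)$. Let $\beta=CB_r$ bound $\|F\|^2$, and let $g$ be independent of $A$ and the protocol.

**LEMMA 4 (ONE SECTION).** *Let $\nu$ be supported in a linear hyperplane. Let $T=F[g\nu]$ and $N=T+\xi$, with $\xi$ independent and standard Gaussian. For all $v,w\in(0,1]$,*
$$I(A;N\mid W,g,A_v)\le kK(w)+4k^3\beta\Lambda(\nu)\,v/w.$$

PROOF. Put $\theta=\sqrt{8k^2v/w}$. If $\theta>1$, Property 2 and (6) bound the information by $\beta\Lambda(\nu)/2$, which suffices. So assume $\theta\le1$.

Choose an orthonormal basis $u,e_2',\dots,e_k'$ with $u$ normal to the hyperplane. Let $h_1=I$. For $i\ge2$, let $h_i$ rotate $u$ toward $e_i'$ by $\theta$. Fix $g$ and set
$$u_i=gh_iu,\qquad\Gamma=\frac wk\sum_iu_iu_i^\top.$$
Clearly $\Gamma\preceq wI$. For a lower bound, let $x_i$ be the coordinates of a vector $x$ in the basis $gu,ge_2',\dots,ge_k'$, and let $p_i=\langle x,u_i\rangle$. Then $p_1=x_1$, and $x_i\sin\theta=p_i-p_1\cos\theta$ for $i\ge2$. Hence $\|x\|^2\sin^2\theta\le2k\sum_ip_i^2$. Since $\sin\theta\ge\theta/2$, we get $\Gamma\succeq vI$.

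The $u_i$ form a basis, so we can write
$$A=A_\Gamma+\sqrt{w/k}\,\sum_ia_iu_i^\top,$$
where the $a_i$ are independent standard Gaussian vectors, independent of $A_\Gamma$.

Put $T_i=F[gh_i\nu]$. It depends on $A$ only through $Az$ for $z\perp u_i$. It is therefore a function of $(W,A_\Gamma,a_{-i})$. Still with $g$ fixed, use (2), Property 1(b), the chain rule and Property 2:
$$\begin{aligned}I(A;N\mid W,A_v)&\le I(a;W,N\mid A_\Gamma)\\&\le\sum_i\big[I(a_i;W\mid a_{-i},A_\Gamma)+I(a_i;N\mid W,a_{-i},A_\Gamma)\big]\\&\le\sum_i\big[I(A;W\mid A_\Gamma)+\tfrac12\mathbb E\|T-T_i\|^2\big].\end{aligned}$$
By (2), $I(A;W\mid A_\Gamma)\le K(w)$. After averaging over $g$, (6) gives $\mathbb E\|T-T_i\|^2\le\theta^2\beta\Lambda(\nu)$. ∎

**LEMMA 5 (ONE ROUND).** *Let $Y$ be the private messages of round $r$. For all $v,w_0,w_1,\ldots\in(0,1]$,*
$$I(A;Y\mid W,A_v)\le C\sum_{j\ge0}2^j\big[K(w_j)+\beta\eta_jv/w_j\big].$$

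PROOF. Call the bracket $I_j$, and assume the series converges. Put $S=(W,g,A_v)$. For $j<J$ and $\nu\in\mathcal N_j$, form $T_\nu$ and $N_\nu$ as in Lemma 4, with independent noises. Let $\mathbf N$ be the collection of all $N_\nu$.

Lemmas 3 and 4 give $I(A;N_\nu\mid S)\le CI_j$. By Property 1(c),
$$I(A;\mathbf N\mid S)\le C\sum_j2^jI_j.\tag{8}$$
By Property 2, $\operatorname{mmse}(T_\nu\mid S,\mathbf N)\le CI_j$.

Now $\Psi_W(A)=F[g\sigma]$. By Lemma 3 and (6), it differs from $\sum_\nu c_\nu T_\nu$ by $o(1)$ in $L^2$ as $J\to\infty$. The triangle inequality and Cauchy–Schwarz give
$$\operatorname{mmse}(\Psi_W(A)\mid S,\mathbf N)\le\Big(C\sum_j\sqrt{I_j}+o(1)\Big)^2\le C\sum_j2^jI_j+o(1).\tag{9}$$
Given $(A,W)$, the messages $Y$ are independent of $(S,\mathbf N)$. Property 1(a) and Lemma 1 therefore bound $I(A;Y\mid S,\mathbf N)$ by twice the left side of (9). Finally,
$$I(A;Y\mid W,A_v)=I(A;Y\mid S)\le I(A;\mathbf N\mid S)+I(A;Y\mid S,\mathbf N).$$
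Apply (8) and (9), and let $J\to\infty$. ∎

## B PROOFS OF THE UPPER BOUNDS

Let $\Pi$ project onto the range of $\Sigma$. For projectors of equal rank, $\|\hat\Pi-\Pi\|=\|(I-\Pi)\hat\Pi\|=\|(I-\hat\Pi)\Pi\|$.

### B.1 Proof of Theorem 2

Each client speaks at most once. The likelihood ratio of its sign is at most $(1+\tau_m)/(1-\tau_m)\le e^\epsilon$, which proves privacy.

The estimate (1) is unbiased, because $\mathbb E[G\operatorname{sign}\langle G,Z\rangle]=\sqrt{2/\pi}\,Z/\|Z\|_F$. Let $b=\sum_m\tau_m^2$. Each unit linear functional of $s_mG_m$ has the absolute value of a standard Gaussian. So each unit functional of $\hat Z-\mathbb EZ$ is sub-Gaussian with variance proxy $C/b$. A union bound over nets of the unit sphere gives $\|\hat Z-\mathbb EZ\|\le C\sqrt{d/b}$ with probability at least $1-e^{-d}$.

If $B$ is below a constant, the theorem is trivial. Otherwise, assign clients to groups uniformly at random. Each client contributes at most one to $B_r$. By Chebyshev's inequality, some assignment gives $b\ge cB_r$ to each active group $r$ and $b\ge cB$ to group 0. Fix that assignment.

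We maintain the invariant
$$\max\{\|(I-\Pi)\hat\Pi\|,\|(I-\hat\Pi)\Pi\|\}\le\theta\le1.$$
It holds initially, and while it holds no clipping of $Z$ occurs. Let $\gamma=C\sqrt{d/B_r}$ bound the error of $\hat Z$ in round $r$. Choose the activity threshold so that $24k\gamma\le1$. Then
$$\|\hat\Sigma-\Sigma\|\le\sqrt2\gamma\le1/(8k),\qquad\|(I-\Pi)\hat\Sigma\|\le2\sqrt2\,\theta\gamma.$$
The $k$th singular value of $\hat\Sigma$ is thus at least $1/(8k)$. Hence the new projector satisfies the invariant with $24k\gamma\theta$ in place of $\theta$.

At the end, $\theta^2\le C\prod_r\min\{1,d/B_r\}$. The final projector is independent of $\hat\mu_0$ and has rank at most $k$. The risk is therefore at most $\theta^2+Ck/B+4Re^{-d}$, and $e^{-d}\le1/M\le1/B$. ∎

### B.2 Proof of Theorem 3

If there are at most $n_+$ public clients, Theorem 2 suffices. Otherwise, sort their budgets as $\epsilon_{(1)}\ge\epsilon_{(2)}\ge\cdots$, and let $i>n_+$ maximize $i\,\phi(\epsilon_{(i)})$. Summing the harmonic series gives
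$$\Phi_1^{(n_+)}\le B_1+L\,i\,\phi(\epsilon_{(i)}).$$
Let $\epsilon_0$ be the constant of Lemma 6. If $\epsilon_{(i)}<\epsilon_0$ or $i\,\phi(\epsilon_{(i)})\le B_1$, then $\Phi_1^{(n_+)}\le CLB_1$, and Theorem 2 again suffices.

In the remaining case, apply Lemma 6 to the top $\lfloor i/2\rfloor$ clients. Removing them reduces $B_1$ by at most half. Run Algorithm 1 on the other clients, replacing its first-round subspace step by the resulting projector and its error bound, capped at one. The proof of Theorem 2 now gives the claim, since $1/M\le1/B$. ∎

**LEMMA 6 (PUBLIC WARM-UP).** *There are constants $\epsilon_0,C$ such that $n\ge CdL^4$ clients with budgets at least $\epsilon\ge\epsilon_0$ can produce, in one round with $\delta=0$, a rank-$k$ projector satisfying*
$$\|\hat\Pi-\Pi\|^2\le C\Big(\frac{L^4d}{n\,e^{2\epsilon/(k-1)}}+\frac1M\Big)$$
*with probability at least $1-1/M$.*

PROOF. We first achieve success probability $0.8$.

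*Coordinates.* Let $V\in\mathbb R^{d\times k}$ be an orthonormal basis of the subspace. Take a standard Gaussian $G\in\mathbb R^{d\times k}$ from the seed. With probability $0.9$, the singular values of the $k\times k$ Gaussian matrix $G^\top V$ lie in $[1/C_1,C_1]$. Condition on this event and put $H=V(G^\top V)^{-1}$.

A client computes $x'=X/\|G^\top X\|$ and $z=G^\top x'$, taking both to be zero if $G^\top X=0$. Then $x'=Hz$. By the eigenvalue assumption, $S=\mathbb Ezz^\top$ satisfies $c_1I\preceq S\preceq I$.

*Parameters.* Use $T=\lceil CL\rceil$ batches of $n'$ clients. Set
$$h=Ce^{-\epsilon/(k-1)}\le1,\qquad\gamma=CL\sqrt{d/n'}\le c_1/2.$$
Define in advance
$$\rho_0=C_1,\qquad\rho_{i+1}=(1-c_1)\rho_i+\gamma(\rho_i+h),\qquad s_i=2C_1\sqrt{kL}\,(\rho_i+h).$$
Then $\rho_i\le C_1$ for all $i$, and $\rho_T\le1/M+2\gamma h/c_1$.

*Messages.* A client in batch $i\in\{0,\dots,T-1\}$ takes its own $g\sim N(0,I_d)$ from the seed. It performs three conditionally independent unbiased roundings:

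- $z$, coordinatewise, to a neighboring point $\hat z\in h\mathbb Z^k$;
- $z$ to a sign vector $\zeta\in\{\pm1\}^k$;
- $\langle g,x'\rangle/s_i$ to a neighboring integer $t$.

The point $\hat z$ is zero or lies within $h\sqrt k$ of the unit sphere. So $(\hat z,\zeta,t\bmod8)$ lies in a product alphabet of size at most $Ch^{-(k-1)}$. The client sends this triple with probability $1/2$, and otherwise sends a uniform element of the alphabet. The likelihood ratio is at most $1+Ch^{-(k-1)}\le e^\epsilon$. All batches transmit simultaneously.

*Decoding.* The server starts from $\hat H=0$ and processes the batches in order. Suppose $\|\hat H-H\|\le\rho_i$. For each message in batch $i$, let $e\in[-4s_i,4s_i)$ be the residue of $s_it-\langle g,\hat H\hat z\rangle$ modulo $8s_i$. The server adds $\frac2{n'}\sum e\,g\zeta^\top$ to $\hat H$.

A uniform message contributes mean zero, because its $\zeta$ is symmetric and independent of $(e,g)$. For a truthful message, let $e^*=s_it-\langle g,\hat H\hat z\rangle$ be the unreduced value. Independence of the roundings gives
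$$\mathbb E[e^*g\zeta^\top]=(H-\hat H)S.$$
The vector $\Delta=x'-\hat H\hat z$ is independent of $g$, and
$$\|\Delta\|\le\rho_i+2C_1h\sqrt k\le s_i/\sqrt L.$$
Also $|e^*-\langle g,\Delta\rangle|<s_i$. Thus $e=e^*$ unless $|\langle g,\Delta\rangle|>3s_i$, which has probability at most $2e^{-9L/2}$. By Cauchy–Schwarz, replacing $e^*$ by $e$ changes the mean by at most $Cs_i\sqrt d\,e^{-2L}\le Cs_i\sqrt{d/n'}$.

Since $\mathbb E\|eg\zeta^\top\|_F^2\le16s_i^2dk$, Chebyshev's inequality bounds the fluctuation of the update by $Cs_i\sqrt{Td/n'}$, except with probability $1/(10T)$. The new error is then at most
$$\|(H-\hat H)(I-S)\|+\gamma(\rho_i+h)\le\rho_{i+1}.$$
With probability at least $0.8$ overall, the final error is at most $\rho_T$. Any rank-$k$ projector whose range contains that of $\hat H$ is then within $C_1\rho_T$ of $\Pi$.

*Confidence.* Run $\lceil CL\rceil$ independent copies. Output a projector that is within $2C_1\rho_T$ of more than half of them. By Hoeffding's inequality, with probability at least $1-1/M$ such a projector exists and is within $3C_1\rho_T$ of $\Pi$. Taking $n'$ of order $n/L^2$ makes $\gamma\le c_1/2$ and gives the stated bound. ∎
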